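\documentclass[12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Egeo}{E_{\mathrm{geo}}}
\newcommand{\Eang}{E_{\mathrm{ang}}}
\DeclareMathOperator{\PR}{PR}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\He}{He}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Population geometry and optimal coding of shared latent structure in non-Gaussian neural codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}

A single neural population can support many decisions about the same latent variables. Wakhloo, Slatton and Chung expressed the task-averaged error of a Hebbian readout of $n$ such neurons through four geometric statistics. Their theorem has error $O(n^{-1/2})$ and requires jointly Gaussian neurons and latents, well-conditioned covariances, and a sample size proportional to $n$. Here, we prove their formula for non-Gaussian populations that satisfy a Poincar\'e inequality, including Lipschitz networks of any depth. With $p$ samples and effective dimension $D$, the error of the formula is $O(p^{-1}+\sqrt{p/D^3})$. In the original setting this is $O(1/n)$, which is optimal, and the range $p\ll D^3$ is optimal as well. For codes subject only to moment conditions, the four statistics do not determine the error, and we prove a formula that replaces them by an average angle. Finally, we show that a linear disentangled code is asymptotically optimal even among non-linear and noisy codes.

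\section{Introduction}

A shopper at a fruit stand can decide which peach to eat today, which to keep for the weekend, and which to use for jam. Each decision weighs the same few properties, such as ripeness, size and firmness, in a different way. A representation of these properties is useful when a new weighting can be learned from a modest number of examples.

The geometry of population activity gives a way to measure this usefulness \cite{bernardi,sorscher}. Wakhloo, Slatton and Chung \cite{wsc} considered tasks defined by random hyperplanes in a latent space. Extending the classical analysis of the Hebb rule \cite{vallet}, they proved that the average error is a function of four statistics of the neural and latent covariances. These statistics have since been used to design regularizers for deep networks \cite{kirti}. The theorem assumes that neurons and latents are jointly Gaussian, which forces the mean response of each neuron to be linear in the latents. Its accuracy on non-linear networks and cortical recordings was demonstrated numerically.

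One way to justify a Gaussian model is through Gaussian equivalence. This has been proved for random features \cite{goldt,hulu}, and for empirical risk minimization when the relevant projections of the features are asymptotically normal \cite{montanari}. It can also fail. Wen et al.\ \cite{wen} exhibit and correct a failure for random features at quadratic sample sizes. Yaakoubi et al.\ \cite{yaakoubi} argue, partly heuristically, that for concentrated data the test score is a possibly non-Gaussian projection plus Gaussian noise. These works treat readouts trained by minimizing a loss, and they do not give the task-averaged error of a general code. To our knowledge, the theorem of \cite{wsc} has remained the strongest result for that problem.

In this study, we use the randomness of the task in place of Gaussianity of the code. Our first step, a normal approximation over the training set, is the same as in \cite{wsc}. We then average over tasks while holding the test stimulus fixed, which reverses the order used there. The idea that a random direction supplies Gaussianity goes back to Sudakov and to Diaconis and Freedman \cite{sudakov,df}. That it can improve a rate from $n^{-1/2}$ to about $1/n$ was shown for weighted sums by Klartag and Sodin \cite{ks}, and under Poincar\'e-type conditions by Bobkov, Chistyakov and G\"otze \cite{bcg}. In our problem the random direction acts through discontinuous labels, and the main work is to control the resulting non-linear dependence of the readout on the task.

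\section{Results}

\subsection{Theory of multi-task learning for arbitrary codes}

Each stimulus has latent variables $z\in\R^d$ and evokes activity $x\in\R^n$. A Hebbian readout is trained on $p$ stimuli labeled by a random hyperplane in the latent space, and $E_g$ denotes its average error (Methods). Write $\hat z=z/|z|$ and
\[
\Psi=\E[xx^\top],\qquad \Phi=\E[xz^\top],\qquad \Omega=\E[zz^\top],\qquad \Gamma=\E[x\hat z^\top].
\]
We find that $E_g$ is given by an average angle,
\begin{equation}\label{eq:ang}
\Eang=\frac1\pi\,\E\cos^{-1}\Bigg(\frac{x^\top\Gamma\hat z}{\sqrt{|\Gamma^\top x|^2+\frac{\pi}{2p}\,x^\top\Psi x}}\Bigg).
\end{equation}
The vector $\Gamma^\top x$ is a linear reconstruction of the latents. A stimulus is misclassified in proportion to the angle between this reconstruction and its true latents, after the angle has been widened by sampling noise.

Theorem~\ref{thm:ang} of the Supplemental Material (SM) proves this from a third moment of the activity and a sixth moment of the latent direction. It covers discrete latents, spike counts and multiplicative noise. For $p\asymp d$, these moment conditions already give the accuracy $O(d^{-1/2})$ previously known for Gaussian data.

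\subsection{Accuracy of the four geometric terms}

The formula of \cite{wsc} is
\begin{equation}\label{eq:geo}
\Egeo=\frac1\pi\cos^{-1}\Bigg(\frac{\tr(\Phi^\top\Phi)}{\sqrt{\tr(\Omega)\big[\tr(\Phi^\top\Psi\Phi)+\frac{\pi}{2p}\tr(\Omega)\tr(\Psi^2)\big]}}\Bigg).
\end{equation}
It is written there in the equivalent form $\frac1\pi\tan^{-1}\sqrt{\pi/(2pc^2\PR)+1/f+1/s-1}$, in terms of a correlation $c$, a dimension $\PR$, and two factorization terms $f$ and $s$. Our main result, Theorem~\ref{thm:geo}, states that if $(x,z)$ is centered and satisfies a Poincar\'e inequality, then for all $n$, $d$ and $p$,
\begin{equation}\label{eq:main}
|E_g-\Egeo|\le C_K\bigg(\frac1p+\sqrt{\frac{p}{D^3}}\bigg).
\end{equation}
Here $D$ is an effective dimension, and $K$ compares the Poincar\'e inequality with the covariance (Methods). No lower bound on individual eigenvalues is needed. Under the hypotheses of \cite{wsc} we have $K=2$ and $D\asymp p\asymp n$, so the bound is $O(1/n)$.

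Three examples mark the limits of this result (Proposition~\ref{prop:sharp}):
\begin{itemize}
\item \textbf{Rate.} There is a Gaussian model satisfying the hypotheses of \cite{wsc} for which $E_g-\Egeo\asymp1/n$.
\item \textbf{Sample size.} There is a Lipschitz code with $K=O(1)$ and $D\asymp d$ for which both formulas are off by a constant whenever $p\asymp d^3$. This is a non-Gaussian effect: for Gaussian codes we also prove the bound $O(p^{-1}+D^{-1/2})$ at every $p$.
\item \textbf{Concentration.} Without a joint concentration hypothesis, two codes can have identical covariances and different limiting errors, even when $x$ and $z$ are each Gaussian. Equation~\eqref{eq:ang} gives the correct limit for both.
\end{itemize}

\subsection{Geometry of multi-task learning in MLPs}

Let $x$ be the centered output of a multi-layer perceptron (MLP) driven by independent Gaussian or uniform latents and noise. Suppose that its Lipschitz constant is bounded, that $n=O(d)$, and that $\tr(\Phi^\top\Phi)$ is of order $d$. Then $K=O(1)$ and $D\asymp d$ (Methods), so the four geometric terms predict the error to within $O(1/d)$ when $p\asymp d$. The weights need not be random. In particular, they may have been trained on earlier tasks, as in the experiments of \cite{wsc}.

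\subsection{Optimal representation of latent variables}

A stationarity calculation in \cite{wsc}, described there as not fully rigorous, identifies a minimizer of Eq.~\eqref{eq:geo}. It is the disentangled code
\[
x_*=\Big(\Omega+\frac{\pi\tr(\Omega)}{2p}I\Big)^{-1/2}z .
\]
The third example above shows that a non-Gaussian code can outperform the Gaussian code with the same covariances. Optimizing over covariances therefore leaves open which code has the lowest true error. Theorem~\ref{thm:opt} answers this question. For Gaussian latents and $1\ll p\ll(\tr(\Omega)/\|\Omega\|)^2$, no centered code with bounded standardized third moments improves on $x_*$ by more than $o(1)$, whatever its number of neurons.

\section{Discussion}

We have shown that the link between population geometry and multi-task error rests on two separate facts. Random tasks turn the error into an average angle for a very wide class of codes. Concentration of the code then reduces this average to four statistics of the covariances.

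The cubic threshold arises because labels are odd functions of the task vector. After the linear term, the next contribution to the readout has degree three, and it stays below the sampling noise until $p\asymp d^3$. This resembles the degree-by-degree learning of kernel regression \cite{gmmm}, although here the threshold is uniform over codes.

Our results concern the Hebb rule and the average over tasks. They make no claim about a single fixed task for a non-Gaussian code. The bounds require a large effective latent dimension, so they do not account quantitatively for the agreement found in \cite{wsc} with six latent variables. We also do not claim that Eq.~\eqref{eq:main} is tight at every intermediate $p$, or that the sample ranges in Theorems~\ref{thm:ang}(a) and~\ref{thm:opt} are the largest possible.

\section{Methods}

\subsection{Model of multi-task learning}

Let $(x,z)$ be a random vector in $\R^n\times\R^d$ with $\E|x|^3<\infty$ and $z\ne0$ almost surely. The training pairs $(x_\mu,z_\mu)$, $1\le\mu\le p$, are independent copies of it. The task vector $T\sim\mathcal N(0,I_d)$ is independent of all pairs. Only its direction matters, so it may equally be drawn from a sphere. Set
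\[
w=\frac1p\sum_\mu\sgn(T\cdot z_\mu)\,x_\mu,\qquad
E_g=\frac12-\frac12\E\big[\sgn(T\cdot z)\sgn(w\cdot x)\big].
\]
We take $\sgn(0)=0$, so that ties are broken by a fair coin.

Primes denote independent copies, and $\E'$ averages over $(x',z')$ alone. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\|\cdot\|_q$ for the $L^q$ norm. Constants $C,c>0$ may change between lines and depend only on their subscripts. The two moment parameters are
\[
\kappa=\E\,\frac{\E'|x\cdot x'|^3}{(x^\top\Psi x)^{3/2}},\qquad
\eta=\sup_{|e|=1}\|e\cdot\hat z\|_6^2 ,
\]
with $0/0$ read as $1$. For example, $\kappa<2$ for centered Gaussian activity, and $\eta\le C/d$ for latents uniform on $\{\pm1\}^d$.

Put $\lambda=\pi/(2p)$. For $M\in\R^{n\times d}$, let $\theta_M(x,z)$ be the angle between the vectors
\[
(z,0)\quad\text{and}\quad\big(M^\top x,\sqrt\lambda\,\Psi^{1/2}x\big)
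\]
in $\R^{d+n}$. An angle with the zero vector is defined to be $\pi/2$. Thus $\Eang=\E\theta_\Gamma/\pi$. The angle between nonzero vectors $b_1,b_2$ is at most $\pi|b_1-b_2|/|b_1|$, so when $x^\top\Psi x>0$,
\begin{equation}\label{eq:pert}
|\theta_\Gamma-\theta_\Phi|\le\frac{\pi\,|(\Gamma-\Phi)^\top x|}{\sqrt{\lambda\,x^\top\Psi x}} .
\end{equation}

\subsection{Concentration and effective dimension}

A random vector $\xi$ has Poincar\'e constant at most $\delta$ if $\Var g(\xi)\le\delta\,\E|\nabla g(\xi)|^2$ for all smooth $g$. We use two standard consequences \cite[Ch.~4]{bgl}. An $L$-Lipschitz image of $\xi$ has Poincar\'e constant at most $L^2\delta$. Every real $1$-Lipschitz $g$ satisfies $\|g(\xi)-\E g(\xi)\|_q\le C_q\sqrt\delta$ for all $q<\infty$. If $\E|\xi|^2=1$ and $\delta\le1$, then $1-\delta\le(\E|\xi|)^2\le1$, and hence
\begin{equation}\label{eq:shell}
\big\||\xi|-1\big\|_q\le C_q\sqrt\delta .
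\end{equation}

The hypothesis for Eq.~\eqref{eq:main} is that $(x,z)$ is centered, $\Phi\neq0$, and for some matrix $S\succeq0$ and some $\sigma>0$,
\begin{equation}\label{eq:PI}
\Var g(x,z)\le\E\big[\nabla_xg^\top S\,\nabla_xg\big]+\sigma\,\E|\nabla_zg|^2\qquad\text{for all smooth }g.
\end{equation}
Linear $g$ give $\Psi\preceq S$ and $\Omega\preceq\sigma I$. We define
\begin{equation}\label{eq:KD}
K=\frac{\tr(S\Psi)}{\tr(\Psi^2)}\ge1,\qquad
D=\min\bigg\{\frac{\tr(\Omega)}{\sigma},\ \frac{\tr(\Psi^2)}{\|S\|^2},\ \frac{\tr(\Phi^\top\Psi\Phi)}{\|\Phi^\top S\Phi\|}\bigg\}.
\end{equation}

\subsection{Gaussian codes and MLPs}

The joint covariance of $(x,z)$ is at most $2\,\mathrm{diag}(\Psi,\Omega)$. By the Gaussian Poincar\'e inequality, every centered Gaussian pair therefore satisfies Eq.~\eqref{eq:PI} with $S=2\Psi$ and $\sigma=2\|\Omega\|$. Then $K=2$, and $D$ is within a factor $4$ of the smallest of the ratios $\tr(A)/\|A\|$ for $A=\Omega,\Psi^2,\Phi^\top\Psi\Phi$. The theorem of \cite{wsc} assumes $n\asymp d\asymp p$ and that all singular values of $\Psi,\Phi,\Omega$ are of order $1/n$. This gives $D\asymp n$.

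Next let $x=F(z,\xi)-\E F(z,\xi)$, where $F$ is $L$-Lipschitz and the coordinates of $(z,\xi)$ are independent, each standard Gaussian or uniform on $[-1,1]$. The input has Poincar\'e constant at most $1$, so Eq.~\eqref{eq:PI} holds with $\sigma=1+L^2$ and $S=\sigma I$. The Cauchy--Schwarz inequality gives, for any code,
\begin{equation}\label{eq:CS}
\Phi\Phi^\top\preceq\|\Omega\|\,\Psi,\qquad \tr(\Phi^\top\Phi)^2\le\tr(\Omega)\tr(\Phi^\top\Psi\Phi).
\end{equation}
If $\tr(\Phi^\top\Phi)\ge\epsilon d$, it follows that $\tr(\Psi^2)\ge\tr(\Phi^\top\Psi\Phi)\ge\epsilon^2d$. Also $\tr(S\Psi)\le\sigma^2n$ and $\|\Phi^\top S\Phi\|\le\sigma^2$. For fixed $L,\epsilon$ and $n=O(d)$, we obtain $K=O(1)$ and $D\asymp d$.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large\bf Supplemental Material}\end{center}

\section{Proof of the generalization error formula for arbitrary codes}

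\begin{theorem}\label{thm:ang}
Let $n,d,p\ge1$.

(a) For every distribution of $(x,z)$ in the model,
\[
|E_g-\Eang|\le C\Big(\frac{\kappa}{\sqrt p}+p\,\eta^{3/2}\Big).
\]

(b) If $x$ and $z$ are centered and $z$ has Poincar\'e constant at most $\delta\,\tr(\Omega)$, then
\[
|E_g-\Eang|\le C\Big(\frac{\kappa}{\sqrt p}+\sqrt{p\,\delta^3}\Big).
\]
\end{theorem}

Part (b) places no concentration hypothesis on $x$. For Gaussian latents one can take $\delta=\|\Omega\|/\tr(\Omega)$.

\begin{proof}
Fix the test pair $(x,z)$. If $x^\top\Psi x=0$, then $w\cdot x=0$ almost surely and $\theta_\Gamma=\pi/2$, so the formula is exact at this pair. Otherwise put
\[
h=\frac{x\cdot x'}{\sqrt{x^\top\Psi x}},\qquad y=\sgn(T\cdot z),\qquad m_g(T)=\E'\big[g\,\sgn(T\cdot z')\big],
\]
where $g$ is any square-integrable function of $(x',z')$. Note that $\E'h^2=1$. Write $m=m_h$, let $G(t)=\mathrm{erf}(t/\sqrt2)$, and define
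\[
J(x,z)=\E_T\big[y\,G(\sqrt p\,m(T))\big],
\]
with $J=0$ when $x^\top\Psi x=0$.

\medskip\noindent\emph{Average over the training set.}
We use the following lemma. Its second part is needed only for Theorem~\ref{thm:geo}.

\begin{lemma}\label{lem:clt}
Let $Y=\varepsilon h$, where $\E h^2=1$ and $\varepsilon\in\{\pm1\}$ may depend on $h$ in any way. Let $Y_1,\dots,Y_p$ be independent copies of $Y$, and put $m=\E Y$ and $\Delta=|\E\sgn(\sum_\mu Y_\mu)-G(\sqrt p\,m)|$. Then

(i) $\Delta\le C\,\E|h|^3/\sqrt p$;

(ii) if $h$ is centered with Poincar\'e constant at most $L$, then
$\displaystyle\Delta\le C_L\Big(\frac1p+\frac{|m|+|\E Y^3|}{\sqrt p}\Big)$.
\end{lemma}

\begin{proof}
Let $\nu^2=1-m^2=\Var Y$. If $\nu>0$, a variable with law $\mathcal N(pm,p\nu^2)$ has expected sign $G(\sqrt p\,m/\nu)$, and
\begin{equation}\label{eq:nu}
|G(\sqrt p\,m/\nu)-G(\sqrt p\,m)|\le C/p .
\end{equation}
Indeed, the left side is at most $C\sqrt p\,|m|^3e^{-pm^2/2}$ if $|m|\le1/2$, and at most $1-G(\sqrt p/2)$ otherwise.

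For $|m|\le1/2$, part (i) follows from the Berry--Esseen theorem and Eq.~\eqref{eq:nu}. For $|m|>1/2$, both terms in $\Delta$ are within $C/p$ of $\sgn(m)$ by Chebyshev's inequality.

For part (ii), let $\varphi(t)=\E e^{itY}$. We first bound $|\varphi|$ uniformly in the choice of $\varepsilon$. With $a=\E\cos(th)$,
\[
|\varphi(t)|^2=a^2+\big(\E[\varepsilon\sin(th)]\big)^2\le a^2+\E\sin^2(th)=1-\Var\cos(th).
\]
Consider the test function
\[
g(u)=\int_0^u(\cos(tv)-a)^2\,dv=\Big(\frac12+a^2\Big)u+\frac{\sin(2tu)}{4t}-\frac{2a\sin(tu)}{t}.
\]
For $t\ge9$ the last two terms together have absolute value at most $1/4$, so $g(h)$ has standard deviation at least $1/4$. The Poincar\'e inequality gives
\[
\frac1{16}\le L\,\E(\cos(th)-a)^4\le4L\Var\cos(th)\qquad(t\ge9).
\]
For positive integers $j$, the inequality $1-\cos(ju)\le j^2(1-\cos u)$ gives $1-|\varphi(jt)|^2\le j^2(1-|\varphi(t)|^2)$. Taking $j=\lceil9/|t|\rceil$, we obtain
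\[
1-|\varphi(t)|^2\ge c_L\min(1,t^2)\qquad\text{for all }t.
\]
Letting $t\to0$ shows that $\nu^2\ge c_L$. Hence both $\varphi(t)$ and $\varphi_0(t)=e^{imt-\nu^2t^2/2}$ have modulus at most $e^{-c_L\min(1,t^2)/2}$.

Put $k_3=|\E(Y-m)^3|\le|\E Y^3|+3|m|$. Since $\E h^4\le C_L$, Taylor's theorem gives $|\varphi(t)-\varphi_0(t)|\le k_3|t|^3+C_Lt^4$. Esseen's smoothing inequality \cite[XVI.3]{feller} bounds the Kolmogorov distance between $\sum_\mu Y_\mu$ and $\mathcal N(pm,p\nu^2)$ by
\[
C\int_0^p\frac{|\varphi(t)^p-\varphi_0(t)^p|}{t}\,dt+\frac{C}{p\sqrt{p\nu^2}} .
\]
Splitting the integral at $t=1$, this is at most
\[
C_L\int_0^1p\,(k_3t^2+t^3)\,e^{-c_L(p-1)t^2/2}\,dt+Ce^{-c_Lp/2}\log p+\frac{C_L}{p}
\le C_L\Big(\frac{k_3}{\sqrt p}+\frac1p\Big).
\]
Together with Eq.~\eqref{eq:nu}, this proves (ii).
\end{proof}

Apply part (i) conditionally on $(x,z,T)$, with $\varepsilon=\sgn(T\cdot z')$. Averaging gives
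\begin{equation}\label{eq:stepA}
|1-2E_g-\E J|\le C\kappa/\sqrt p .
\end{equation}

\medskip\noindent\emph{Average over the task.}
We expand $m_g$ in Hermite polynomials of $T$, using the following standard facts \cite[Chs.~3--4]{janson}. There are linear maps $I_k$ from symmetric $k$-tensors to polynomials in $T$ such that $I_k(e^{\otimes k})=\He_k(T\cdot e)$ for unit vectors $e$. Different orders are orthogonal, and $\E I_k(A)^2=k!\|A\|_F^2$. For an orthogonal projection $P$, we have $\E[I_k(A)\mid PT]=I_k(P^{\otimes k}A)$.

Write $\sgn=\sum_{k\text{ odd}}\beta_k\He_k$. Then $\sum_k\beta_k^2k!=1$, $\beta_1=\sqrt{2/\pi}$ and $\beta_3=-\beta_1/6$. It follows that
\[
m_g=\sum_{k\text{ odd}}\beta_kI_k(A_k),\qquad A_k=\E'\big[g\,\hat z'^{\otimes k}\big].
\]
Let $(g_1,z_1)$ and $(g_2,z_2)$ be independent copies of $(g,z')$, and put $u=\hat z_1\cdot\hat z_2$. Then $\|A_k\|_F^2=\E[g_1g_2u^k]$. Since $|u|\le1$, for every $j\ge1$ we have
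\begin{equation}\label{eq:tail}
\sum_{k\ge j}\beta_k^2k!\|A_k\|_F^2\le\E\big[|g_1g_2||u|^j\big]\le\|g\|_2^2\,\sup_{|e|=1}\|e\cdot\hat z\|_{2j}^{\,j}.
\end{equation}
Also $|A_1|^2\le\eta\|g\|_2^2$ and $\eta\le1$. Taking $j=3$ therefore gives
\begin{equation}\label{eq:mg}
\E_T\,m_g^2\le2\eta\|g\|_2^2 .
\end{equation}

From now on $g=h$. The linear part of $m$ is $\ell=\beta_1T\cdot v$, where $v=A_1=\Gamma^\top x/\sqrt{x^\top\Psi x}$. We have $G(t)=\E\sgn(t+\zeta)$ for an independent standard Gaussian $\zeta$. By Sheppard's formula, the signs of two centered jointly Gaussian variables with correlation $\rho$ have expected product $\frac2\pi\sin^{-1}\rho$. Since $\lambda=1/(p\beta_1^2)$,
\begin{equation}\label{eq:shep}
\E_T\big[y\,G(\sqrt p\,\ell)\big]=\frac2\pi\sin^{-1}\frac{\hat z\cdot v}{\sqrt{|v|^2+\lambda}}=1-\frac2\pi\theta_\Gamma .
\end{equation}
It remains to compare $J$ with this expression.

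\medskip\noindent\emph{Part (a).}
Let $R=m-\ell$. By Eq.~\eqref{eq:tail}, $\E_TR^2\le\eta^{3/2}$. Let $P$ project onto the span of $z$ and $v$. Since $P$ has rank at most two, Minkowski's inequality gives
\[
\big\|\E_T[R\mid PT]\big\|_2=\Big(\sum_{k\ge3}\beta_k^2k!\,\big\|\E'[h(P\hat z')^{\otimes k}]\big\|_F^2\Big)^{1/2}
\le\E'\big[|h||P\hat z'|^3\big]\le(2\eta)^{3/2}.
\]
Now $|G(\sqrt p\,m)-G(\sqrt p\,\ell)-\sqrt p\,R\,G'(\sqrt p\,\ell)|\le pR^2$, and $yG'(\sqrt p\,\ell)$ is a function of $PT$ bounded by one. Thus
\[
\Big|J-1+\frac2\pi\theta_\Gamma\Big|\le\sqrt p\,(2\eta)^{3/2}+p\,\eta^{3/2}.
\]
With Eq.~\eqref{eq:stepA}, this proves (a).

\medskip\noindent\emph{Part (b).}
We may assume $\delta\le1$ and rescale so that $\tr(\Omega)=1$. The next lemma shows that the largest part of $R$ only multiplies $\ell$ by a factor close to one. Its proof applies the Poincar\'e inequality to successive derivatives, as in higher-order concentration inequalities \cite{aw}.

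\begin{lemma}\label{lem:gain}
Under the hypotheses of (b), $\eta\le C\delta$. Moreover, there is a matrix $\Sigma\succeq0$ with $\|\Sigma\|\le4\delta$ and $\tr(\Sigma)\le1$ such that
\[
\big\|m-(1-Q/2)\,\ell\big\|_2\le C\delta^{3/2},\qquad Q=T^\top\Sigma T-\tr(\Sigma).
\]
\end{lemma}

\begin{proof}
Let $\xi=z'/\max(|z'|,1/2)$, the projection of $2z'$ onto the unit ball, and let $\Sigma=\E[\xi\xi^\top]$. The vector $\xi$ has Poincar\'e constant at most $4\delta$. It satisfies $|\xi|\le1$ and $|e\cdot\xi|\le2|e\cdot z'|$, which give the bounds on $\Sigma$ and $\|e\cdot\xi\|_{14}\le C\sqrt\delta$ for unit $e$.

By Eq.~\eqref{eq:shell} with $q=14$, $\Pb(\xi\ne\hat z')\le C\delta^7$. Hence $\|e\cdot\hat z\|_{14}\le C\sqrt\delta$, and in particular $\eta\le C\delta$. By Eq.~\eqref{eq:tail} with $j=7$, the terms of $m$ of degree at least seven have total squared norm at most $C\delta^{7/2}$.

For the lower degrees, put $\tilde A_k=\E[h\xi^{\otimes k}]$. Then $\|A_k-\tilde A_k\|_F\le2\,\Pb(\xi\neq\hat z')^{1/2}\le C\delta^{7/2}$. Since $x$ is centered, so is $h$, and $(\E[hF(\xi)])^2\le\Var F(\xi)$ for every $F$. Below, $B$ is a symmetric tensor with $\|B\|_F=1$, and $B_i$ is its slice with first index $i$.

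In degree five, $\|\E\xi^{\otimes8}\|_F^2=\E(\xi\cdot\xi')^8\le C\delta^4$. Therefore
\[
\Var\langle B,\xi^{\otimes5}\rangle\le100\delta\sum_i\E\langle B_i,\xi^{\otimes4}\rangle^2
=100\delta\sum_i\langle B_i\otimes B_i,\E\xi^{\otimes8}\rangle\le C\delta^3 .
\]
Taking the supremum over $B$ gives $\|A_5\|_F\le C\delta^{3/2}$.

In degree three, take $F(\xi)=\langle B,\xi^{\otimes3}-3\Sigma\otimes\xi\rangle$. Its derivatives $\partial_iF=3(\xi^\top B_i\xi-\tr(B_i\Sigma))$ are centered. Two applications of the Poincar\'e inequality give
\[
\Var F\le36\delta\sum_i\Var(\xi^\top B_i\xi)\le C\delta^2\sum_i\E|B_i\xi|^2\le C\delta^3 .
\]
Hence $\|A_3-3\Sym(\Sigma\otimes v)\|_F\le C\delta^{3/2}$, where $\Sym$ denotes symmetrization. Finally,
\[
I_3\big(\Sym(\Sigma\otimes v)\big)=Q\,(T\cdot v)-2\,T\cdot\Sigma v,\qquad|\Sigma v|\le4\delta\sqrt\eta\le C\delta^{3/2}.
\]
Since $3\beta_3=-\beta_1/2$, the cubic term of $m$ is within $C\delta^{3/2}$ of $-Q\ell/2$ in $L^2$.
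\end{proof}

A factor of this kind has little effect on the error, however large $p$ is.

\begin{lemma}\label{lem:remove}
Let $\Sigma\succeq0$ satisfy $\|\Sigma\|\le4\delta$ and $\tr(\Sigma)\le1$, and put $Q=T^\top\Sigma T-\tr(\Sigma)$. Let $\tau(q)$ be either $1-q/2$ or $(1+q)^{-1/2}$. Then for every $u\in\R^d$,
\[
\Big|\E_T\big[y\,G(\tau(Q)\,T\cdot u)\big]-\E_T\big[y\,G(T\cdot u)\big]\Big|\le C\delta .
\]
\end{lemma}

\begin{proof}
The functions $G(t)$, $tG'(t)$ and $t^2G''(t)$ are bounded. Hence, uniformly in $t\in\R$ and $q>-1$,
\[
\big|G(\tau(q)t)-G(t)+\tfrac12q\,tG'(t)\big|\le Cq^2 .
\]
This follows from Taylor's theorem in $q$ for $|q|\le1/2$, and from boundedness otherwise. We have $\E Q^2=2\tr(\Sigma^2)\le8\delta$. In the first-order term, $Q$ multiplies a bounded function of $PT$, where $P$ projects onto the span of $z$ and $u$. The variable $\E[Q\mid PT]=T^\top P\Sigma PT-\tr(P\Sigma)$ has $L^1$ norm at most $2\tr(P\Sigma)\le16\delta$.
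\end{proof}

Since $G$ is $1$-Lipschitz, Lemmas~\ref{lem:gain} and~\ref{lem:remove} and Eq.~\eqref{eq:shep} give, for every test pair,
\begin{equation}\label{eq:stepB}
\Big|J-1+\frac2\pi\theta_\Gamma\Big|\le C\big(\delta+\sqrt{p\delta^3}\big).
\end{equation}
Considering the cases $p\delta\le1$ and $p\delta>1$ shows that
\begin{equation}\label{eq:absorb}
\delta\le\max\big(1/p,\sqrt{p\delta^3}\big).
\end{equation}
As $\kappa\ge1$, Eqs.~\eqref{eq:stepA}, \eqref{eq:stepB} and \eqref{eq:absorb} prove (b).
\end{proof}

\section{Reduction of the generalization error to geometric terms}

\begin{theorem}\label{thm:geo}
Let $(x,z)$ be centered, with $\Phi\ne0$, and suppose it satisfies Eq.~\eqref{eq:PI}. Define $K$ and $D$ by Eq.~\eqref{eq:KD}. Then for all $n,d,p\ge1$,
\[
|E_g-\Egeo|\le C_K\bigg(\frac1p+\sqrt{\frac p{D^3}}\bigg),
\]
where $C_K$ depends only on an upper bound for $K$. If $(x,z)$ is jointly Gaussian, then also $|E_g-\Egeo|\le C_K(p^{-1}+D^{-1/2})$.
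\end{theorem}

\begin{proof}
We may assume $D\ge1$. Rescaling $x$ and $z$ changes none of $E_g,\Egeo,K,D$, so we take $\tr(\Omega)=1$ and $\|S\|=1$. Put $\delta=1/D$ and $N=\tr(\Psi^2)$. Then $\sigma\le\delta$, $\|\Psi\|\le1$ and $N\ge1/\delta$. In particular, Lemma~\ref{lem:gain} and Eq.~\eqref{eq:stepB} apply.

\medskip\noindent\emph{A faster average over the training set.}
By Eq.~\eqref{eq:PI}, $\Var(x^\top\Psi x)\le4N$ and $\Var(x^\top Sx)\le4KN$. The means of these two forms are $N$ and $KN$. By Chebyshev's inequality, the event
\[
\mathcal A=\{x^\top\Psi x\ge N/2,\ \ x^\top Sx\le2KN\}
\]
has probability at least $1-20\delta$. For $x\in\mathcal A$, the variable $h$ has Poincar\'e constant at most $x^\top Sx/x^\top\Psi x\le4K$. We apply Lemma~\ref{lem:clt}(ii) conditionally on $T$, where $\E Y^3=m_{h^3}(T)$. By Eq.~\eqref{eq:mg},
\[
\E_T\big(|m|+|m_{h^3}|\big)\le\sqrt{2\eta}\,\big(1+\|h^3\|_2\big)\le C_K\sqrt\delta .
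\]
Thus the skewness of the summands is small for a typical task, and
\begin{equation}\label{eq:fast}
|1-2E_g-\E J|\le C_K\big(p^{-1}+\sqrt{\delta/p}+\delta\big)\le C_K(p^{-1}+\delta).
\end{equation}

\medskip\noindent\emph{Replacing $\Gamma$ by $\Phi$.}
We use the identity
\[
\hat z=z-\tfrac12(|z|^2-1)\,z+r,\qquad r=\tfrac12(|z|-1)^2(|z|+2)\,\hat z .
\]
By Eq.~\eqref{eq:shell}, $\|\E[xr^\top]\|_F^2\le\|\Psi\|\,\E|r|^2\le C\delta^2$. The variable $|z|^2-1$ is centered with variance at most $4\delta$. For any matrix $B$ with $\|B\|_F=1$, Eq.~\eqref{eq:PI} gives
\[
\Var(x^\top Bz)\le\E|Bz|^2+\delta\,\E|B^\top x|^2\le2\delta .
\]
By the Cauchy--Schwarz inequality, $\|\E[(|z|^2-1)xz^\top]\|_F\le\sqrt8\,\delta$. Therefore $\|\Gamma-\Phi\|_F\le C\delta$, and $\E|(\Gamma-\Phi)^\top x|\le C\delta$. On $\mathcal A$ we have $\lambda\,x^\top\Psi x\ge c/(p\delta)$, so Eq.~\eqref{eq:pert} yields
\begin{equation}\label{eq:swap}
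\E|\theta_\Gamma-\theta_\Phi|\le C\big(\sqrt{p\delta^3}+\delta\big).
\end{equation}

\medskip\noindent\emph{Average over the test stimulus.}
The inverse cosine is singular at zero angle, which matters when $p$ is large. The following lemma accounts for this.

\begin{lemma}\label{lem:angle}
Let $a,b$ be random vectors in a Euclidean space of dimension at least two, with $a\neq0$ almost surely. Suppose that $(a,b)$ has Poincar\'e constant at most $\delta\le1$, that $\E|a|^2=\E|b|^2=1$, and that $\E[a\cdot b]=\cos\theta_*$ with $0<\theta_*\le\pi/2$. Then the angle $\theta$ between $a$ and $b$ satisfies
\[
|\E\theta-\theta_*|\le C\min\big(\sqrt\delta,\ \delta/\theta_*\big).
\]
\end{lemma}

\begin{proof}
When $b=0$, let $\hat b$ be a unit vector orthogonal to $a$. Put
\[
W=|\hat a-\hat b|^2,\qquad W_*=\E|a-b|^2,\qquad V=|a|-|b|,\qquad U=1-|a||b| .
\]
Then $\theta=F(W)$ and $\theta_*=F(W_*)$, where $F(t)=2\sin^{-1}(\sqrt t/2)\asymp\sqrt t$ on $[0,4]$. By Eq.~\eqref{eq:shell}, $\|V\|_4+\|U\|_4\le C\sqrt\delta$. Also $\E U=\frac12\E V^2\le C\delta$. The triangle inequality gives $\sqrt W\le|a-b|+||a|-1|+||b|-1|$, and $|a-b|$ is a Lipschitz function of $(a,b)$. Hence
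\[
\|\sqrt W\|_4\le\sqrt{W_*}+C\sqrt\delta .
\]
If $W_*\le\delta$, then $\E\theta$ and $\theta_*$ are both at most $C\sqrt\delta$, and the claim follows.

Suppose $W_*>\delta$. Then $\|W\|_4\le2\|\sqrt W\|_4\le C\sqrt{W_*}$. The identity $|a||b|W=|a-b|^2-V^2$ gives
\[
W-W_*=\big(|a-b|^2-W_*\big)-V^2+WU .
\]
The first term is centered with variance at most $8\delta W_*$. Thus $\|W-W_*\|_2\le C\sqrt{\delta W_*}$, and
\[
|\E W-W_*|\le\E V^2+W_*\E U+\|W-W_*\|_2\|U\|_2\le C\delta .
\]
Since $W_*\le2$, we have $F'(W_*)\le W_*^{-1/2}$, and for all $t\in[0,4]$,
\[
|F(t)-F(W_*)-F'(W_*)(t-W_*)|\le CW_*^{-3/2}(t-W_*)^2 .
\]
For $|t-W_*|\le W_*/2$ this is Taylor's theorem. Otherwise each of the three terms on the left is bounded by the right side, because $F(t)\le C\sqrt t$. Taking expectations gives $|\E\theta-\theta_*|\le C\delta/\sqrt{W_*}$, which proves both bounds.
\end{proof}

We apply the lemma to
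\[
a=(z,0),\qquad b=Z^{-1/2}\big(\Phi^\top x,\sqrt\lambda\,\Psi^{1/2}x\big),\qquad Z=\tr(\Phi^\top\Psi\Phi)+\lambda N .
\]
Here $\theta=\theta_\Phi$ and $\theta_*=\pi\Egeo$. By Eqs.~\eqref{eq:PI} and \eqref{eq:KD}, the pair $(a,b)$ has Poincar\'e constant at most
\[
\max\big\{\sigma,\ (\|\Phi^\top S\Phi\|+\lambda)/Z\big\}\le\delta .
\]
By Eq.~\eqref{eq:CS}, $\sin^2\theta_*\ge\lambda N/Z$ and $Z\le(\delta+\lambda)N$. Hence $1/\theta_*\le1+\sqrt{p\delta}$, and
\begin{equation}\label{eq:last}
|\E\theta_\Phi-\pi\Egeo|\le C\min\big(\sqrt\delta,\ \delta+\sqrt{p\delta^3}\big).
\end{equation}
Adding Eqs.~\eqref{eq:fast}, \eqref{eq:stepB}, \eqref{eq:swap} and \eqref{eq:last}, and using Eq.~\eqref{eq:absorb}, proves the first claim.

If $(x,z)$ is jointly Gaussian, then $m$ is known exactly:
\[
m(T)=\frac{\beta_1\,T\cdot v_0}{\sqrt{T^\top\Omega T}},\qquad v_0=\frac{\Phi^\top x}{\sqrt{x^\top\Psi x}} .
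\]
Apply Lemma~\ref{lem:remove} with $\Sigma=\Omega$ and $\tau(q)=(1+q)^{-1/2}$, and then Eq.~\eqref{eq:shep} with $v_0$ in place of $v$. This gives $|J-1+\frac2\pi\theta_\Phi|\le C\delta$. The second claim now follows from Eqs.~\eqref{eq:fast} and \eqref{eq:last}.
\end{proof}

\section{Optimal geometry}

We now write $E_g(x)$ and $\kappa(x)$ to indicate the code.

\begin{theorem}\label{thm:opt}
Let $z$ be centered with invertible covariance, $\tr(\Omega)=1$, and Poincar\'e constant at most $\delta$. Let $x_*=(\Omega+\lambda I)^{-1/2}z$. Then every centered code $x$, in any dimension, satisfies
\[
E_g(x)\ge E_g(x_*)-C\Big(\frac{\kappa(x)+\kappa(x_*)}{\sqrt p}+\delta\sqrt p\Big).
\]
For Gaussian latents, $\kappa(x_*)<2$ and one can take $\delta=\|\Omega\|$.
\end{theorem}

\begin{proof}
We may assume $\delta\le1$. For any code and any unit vector $e$, H\"older's inequality, Lemma~\ref{lem:gain} and Eq.~\eqref{eq:shell} give
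\[
e\cdot(\Gamma-\Phi)^\top x=\E'\big[(x\cdot x')(e\cdot\hat z')(1-|z'|)\big]\le C\delta\sqrt{x^\top\Psi x}.
\]
By Eq.~\eqref{eq:pert}, $|\theta_\Gamma-\theta_\Phi|\le C\delta\sqrt p$. In view of Theorem~\ref{thm:ang}(b), it suffices to show that $x_*$ minimizes $\E\theta_\Phi$. We show that it minimizes the angle at every stimulus.

Put $u=\Phi^\top x$ and $M=I+\lambda\Omega^{-1}$. The joint covariance is positive semi-definite, so $\Psi\succeq\Phi\Omega^{-1}\Phi^\top$. Hence $|u|^2+\lambda\,x^\top\Psi x\ge u^\top Mu$. Since $(u\cdot\hat z)^2\le(u^\top Mu)(\hat z^\top M^{-1}\hat z)$, we obtain
\[
\cos\theta_\Phi(x,z)\le\sqrt{\hat z^\top M^{-1}\hat z}.
\]
The right side does not depend on the code. For $x_*$ we have $\Psi=\Phi\Omega^{-1}\Phi^\top$ and $u=M^{-1}z$, so equality holds.
\end{proof}

If $\Omega$ has eigenvalues $\omega_i$, the covariance of $x_*$ has eigenvalues proportional to $\omega_i/(2p\omega_i+\pi\tr(\Omega))$. This is the spectrum predicted in \cite{wsc}.

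\section{Limits of the formulas}

\begin{proposition}\label{prop:sharp}
Let $z\sim\mathcal N(0,I_d)$ and $d\to\infty$.

(a) Let $n=p=d$, and let $(x,z)$ be centered and jointly Gaussian with $\Psi=I$ and $\Phi=\rho I$. For every sufficiently small fixed $\rho>0$, the sequence $n(E_g-\Egeo)$ has a positive limit.

(b) There are codes with $n=2d$ that satisfy Eq.~\eqref{eq:PI} with $K=O(1)$ and $D\asymp d$, and a constant $\gamma\ne0$, with the following property. If $p/d^3\to\alpha\in(0,\infty)$, then $E_g$, $\Eang$ and $\Egeo$ converge to
\[
\frac1\pi\tan^{-1}\sqrt{\frac\pi2\Big(\frac1\alpha+j\gamma^2\Big)}\qquad\text{with }j=15,\ 9,\ 0,\text{ respectively.}
\]

(c) Let $n=p=d$ and $x=\varepsilon z$, where $\varepsilon$ is an independent random sign with mean $\rho\in(0,1)$. The covariances are those of (a), but $\lim E_g=\lim\Eang<\Egeo$.
\end{proposition}

After scaling $x$ and $z$ by $n^{-1/2}$, the model in (a) satisfies all hypotheses of the theorem in \cite{wsc}.

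\begin{proof}
(a) By rotational symmetry we may take $T=e_1$. Then $w_1$ has mean $m=\beta_1\rho$ and variance $(1-m^2)/d$. The variable $V=\sum_{i\ge2}w_i^2$ is independent of $w_1$ and has law $\chi^2_{d-1}/d$. By Sheppard's formula,
\[
E_g=\frac12-\frac1\pi\E F(w_1,V),\qquad\Egeo=\frac12-\frac1\pi F(m,1),\qquad F(t,V)=\sin^{-1}\frac{\rho t}{\sqrt{t^2+V}} .
\]
The function $F$ is bounded, and it is smooth near $(m,1)$. The third absolute moments of $w_1-m$ and $V-1$ are $O(d^{-3/2})$. Hence
\[
\E F(w_1,V)-F(m,1)=\frac1d\Big[-F_V+F_{VV}+\frac{1-m^2}{2}F_{tt}\Big](m,1)+O(d^{-3/2}).
\]
Up to $O(\rho^3)$, the derivatives at $(m,1)$ are $F_V=-\rho m/2$, $F_{VV}=3\rho m/4$ and $F_{tt}=-3\rho m$. Therefore $n(E_g-\Egeo)\to\beta_1\rho^2/(4\pi)+O(\rho^3)$.

\medskip
(b) Let $\zeta$ be standard Gaussian. Let $\phi(t)$ be the positive multiple of $\sin t-e^{-1/2}t$ with $\E\phi(\zeta)^2=1$, and let $L\ge1$ be a Lipschitz constant for it. Gaussian integration by parts gives $\E[\zeta\phi(\zeta)]=0$ and $\gamma:=\beta_3\E[\phi(\zeta)\He_3(\zeta)]\ne0$. With $\phi$ acting coordinatewise, take
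\[
x=\big(\phi(z),\ z/\sqrt d\big),\qquad\text{so that}\qquad
\Psi=\begin{pmatrix}I&0\\0&I/d\end{pmatrix},\quad\Phi=\begin{pmatrix}0\\I/\sqrt d\end{pmatrix}.
\]
The Gaussian Poincar\'e inequality and the chain rule give Eq.~\eqref{eq:PI} with $S=3L^2\Psi$ and $\sigma=3$. Thus $K=3L^2$ and $D\asymp d$. Equation~\eqref{eq:geo} gives $\tan^2(\pi\Egeo)=\lambda(d^3+d)\to\pi/(2\alpha)$.

For the other two limits, the Hermite expansion gives
\[
\E'\big[x'\sgn(T\cdot z')\big]=\big(\psi(\hat T),\ \beta_1\hat T/\sqrt d\big),\qquad
\psi(t)=\sum_{k\ge3}\beta_k\E[\phi(\zeta)\He_k(\zeta)]\,t^k ,
\]
and $|\psi(t)-\gamma t^3|\le|t|^5$ on $[-1,1]$ by the Cauchy--Schwarz inequality. Since $x^\top\Psi x/d\to1$ in probability,
\[
\sqrt p\,m(T)=\big(\sqrt\alpha+o_{\Pb}(1)\big)\Big(\beta_1\hat T\cdot z+\sum_id\,\psi(\hat T_i)\,\phi(z_i)\Big).
\]
In probability, $\sum_id^2\psi(\hat T_i)^2\to\gamma^2\E\zeta^6=15\gamma^2$, while $\max_i|d\,\psi(\hat T_i)|$ and $\max_i|\hat T_i|$ tend to zero. Apply Lindeberg's theorem conditionally on $T$, recalling that $z_i$ and $\phi(z_i)$ are uncorrelated. We find that $(\hat T\cdot z,\sqrt p\,m)$ converges in law to
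\[
\big(\zeta_1,\ \sqrt\alpha\,(\beta_1\zeta_1+\sqrt{15}\,\gamma\zeta_2)\big),
\]
with $\zeta_1,\zeta_2$ independent standard Gaussians. Each $h$ has Poincar\'e constant at most $3L^2$, so $\kappa=O(1)$. Equation~\eqref{eq:stepA} and Sheppard's formula give the limit of $E_g$.

Finally, $\beta_1\Gamma=\E[x\sgn(T\cdot z)T^\top]$. By symmetry its two blocks are multiples of the identity, with coefficients
\[
\E[T_1\psi(\hat T_1)]=(3\gamma+o(1))\,d^{-3/2},\qquad\beta_1\E[T_1\hat T_1]/\sqrt d=(\beta_1+o(1))\,d^{-1}.
\]
Hence $d\beta_1\Gamma^\top x=d^{-1/2}[(3\gamma+o(1))\phi(z)+(\beta_1+o(1))z]$, and $(d\beta_1)^2\lambda\,x^\top\Psi x\to1/\alpha$ in probability. By the law of large numbers, $\cos\theta_\Gamma\to\beta_1/\sqrt{\beta_1^2+9\gamma^2+1/\alpha}$ in probability. This gives the limit of $\Eang$.

\medskip
(c) Here $x\sim\mathcal N(0,I_d)$, so $\kappa<2$, and Theorem~\ref{thm:ang}(b) gives $E_g-\Eang\to0$. We have $\Gamma=\rho\,(\E|z|/d)\,I$, so $\cos\theta_\Gamma\to\varepsilon t$ with $t=\rho/\sqrt{\rho^2+\pi/2}$. Thus
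\[
\Eang\to\frac12-\frac\rho\pi\sin^{-1}t,\qquad\Egeo=\frac12-\frac1\pi\sin^{-1}(\rho t).
\]
The first quantity is smaller because $\sin^{-1}$ is strictly convex on $[0,1]$ and vanishes at zero.
\end{proof}

\end{document}
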